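# Minimax Inverse Reinforcement Learning under Transition Dynamics Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much return an inverse reinforcement learning (IRL) agent must lose when its demonstrations come from an environment with different transition dynamics. Viano et al. bounded this loss for Maximum Causal Entropy (MCE) IRL, assuming that the learner can reproduce the expert's state occupancy measure exactly. We remove this assumption. For optimal experts, we compute the minimax loss exactly. For soft-optimal experts, we show that MCE IRL is suboptimal by a factor of the effective horizon, and we give a convex program that removes this factor. The program attains the optimal leading constant for small mismatch. It also attains the optimal exponent at the critical scale of mismatch, where the worst-case loss of MCE IRL does not vanish.

## 1 Introduction

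IRL learns to act from demonstrations instead of a hand-designed reward. Many IRL methods, including MCE IRL [2], choose a policy that visits states as often as the expert does [3, 4]. When the expert has different dynamics, such a policy may not exist. Even when it exists, it may be a poor policy for the learner.

Viano, Huang, Kamalaruban, Weller and Cevher [1] quantified the second effect. Let $H=1/(1-\gamma)$ be the effective horizon, let the dynamics differ by at most $\epsilon$ in total variation, and normalize returns to $[0,1]$. Their main theorem bounds the performance gap of MCE IRL by $\gamma\epsilon H$ for an optimal expert. For a soft-optimal expert, which is the behavior that MCE IRL models, they obtain $O(\sqrt\epsilon H^2)$. The other branch of their Lemma 1 gives $O(\epsilon H^3)$. All three bounds require exact occupancy matching, and none says whether another learner could do better.

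We drop the matching requirement and prove lower bounds against all learners. The main idea is to explain the demonstrations as a mixture of two policies, maximize the entropy of one, and return the *other*. Our contributions are:

1. For optimal experts, we find the exact minimax gap for every discount factor, mismatch and degree of infeasibility (Section 3.1).
2. For soft-optimal experts, we improve the bound for MCE IRL to $O(\epsilon H^2)$ and show that this order is attained (Section 3.2).
3. We propose a robust learner whose gap is $(2+o(1))\epsilon H$ for small mismatch, and prove that no learner has a smaller constant (Section 4).
4. At the scale $\epsilon\asymp H^{-2}$, we show that the minimax gap is $H^{-\beta+o(1)}$ and identify $\beta$ exactly (Section 4.3).

The table compares worst-case gaps. The parameters are defined in Sections 2 and 3. In the last two rows, the temperature is fixed and $H\to\infty$.

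| Expert | Bound from [1] (exact matching only) | Occupancy matching (this paper) | Best learner (this paper) |
|---|---|---|---|
| Optimal | $\gamma\epsilon H$ | $\min\{\gamma,\delta+\eta\}$ | $\min\{\gamma,\delta+\eta\}$ |
| Soft, $\epsilon H^2\log H\to0$ | $O(\epsilon H^3)$ | $\Theta(\epsilon H^2)$ | $(2+o(1))\epsilon H$ |
| Soft, $\gamma\epsilon H^2/\tau=\lambda$ fixed | exceeds $1$ | $\Theta(1)$ | $H^{-\beta(\lambda)+o(1)}$ |

## 2 Problem Setup

This section fixes the setting, which is that of [1] with normalized rewards.

### 2.1 Environment and Reward

The learner's MDP $M^L$ and the expert's MDP $M^E$ share finite state and action spaces $\mathcal S,\mathcal A$, a discount factor $\gamma\in(0,1)$, an initial distribution $P_0$, and a reward $r:\mathcal S\to[0,1]$. For some $\epsilon\in(0,1)$, their dynamics satisfy
$$d_{\rm dyn}(T^L,T^E):=\max_{s,a}\|T^L(\cdot|s,a)-T^E(\cdot|s,a)\|_1\le2\epsilon .$$
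We write $Tf(s,a)=\sum_{s'}T(s'|s,a)f(s')$ and $\mathrm{TV}(\mu,\mu')=\frac12\|\mu-\mu'\|_1$.

### 2.2 Policy and Performance

The state occupancy measure and normalized return of a policy $\pi$ in $M^L$ are
$$\rho_L^\pi(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr[s_t=s],\qquad J_L^\pi=\langle r,\rho_L^\pi\rangle .$$
We define $\rho^\pi_E$ and $J_E^\pi$ likewise. With $h_t=(s_0,a_0,\dots,s_t)$, the normalized causal entropy in $M^L$ is
$$\mathrm{Ent}(\pi)=-(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\log\pi(a_t|h_t).$$

At temperature $\tau>0$, the soft-optimal policy for dynamics $T$ is given by
$$Q=r+\gamma TV,\qquad V(s)=\tau\log\Big(\frac1{|\mathcal A|}\sum_ae^{Q(s,a)/\tau}\Big),\qquad\pi(a|s)=\frac{e^{(Q(s,a)-V(s))/\tau}}{|\mathcal A|}.\tag{1}$$
The factor $1/|\mathcal A|$ does not affect the policy, and it ensures $0\le V\le H$. Temperature $\tau=0$ refers to optimal policies.

The soft-optimal expert of [1], with rewards in an interval of length $\Delta$, corresponds to $\tau=1/\Delta$. Gaps in the units of [1] are $\Delta H$ times ours. Our bounds use three parameters:
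$$\xi=\gamma\epsilon H,\qquad\delta=\frac{\xi}{1+\xi},\qquad\lambda=\frac{\xi H}{\tau}\quad(\tau>0).$$

### 2.3 Learner and Expert

Let $\pi_E$ and $\pi_1$ be the temperature-$\tau$ policies in $M^E$ and $M^L$. A learner receives $M^L$ without its reward, the numbers $\tau$ and $\epsilon$, and the occupancy measure $\rho=\rho_E^{\pi_E}$. It outputs a policy $\pi$, possibly at random. Its performance gap is
$$\mathrm{gap}(\pi)=J_L^{\pi_1}-J_L^\pi .$$
The benchmark $J_L^{\pi_1}$ is the return of MCE IRL without mismatch, as in [1]. We keep the sign of the gap, because exceeding a soft-optimal benchmark is not a loss. The minimax gap is
$$\mathfrak G_\tau(\gamma,\epsilon)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\,\mathrm{gap}(\pi),$$
where instances may have any finite size.

The *infeasibility* of an instance is
$$\eta=\min_\pi\mathrm{TV}(\rho_L^\pi,\rho).$$
Let $\pi_2$ be any minimizer. MCE IRL maximizes $\mathrm{Ent}(\pi)$ subject to $\rho_L^\pi=\rho$. It is therefore defined only when $\eta=0$, and its output is then a valid choice of $\pi_2$.

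## 3 MCE IRL under Transition Dynamics Mismatch

This section finds the worst-case gap of occupancy matching. The proofs are in Appendix B.

### 3.1 Performance Gap for Optimal Experts

**Theorem 1.** *Let $\tau=0$. Every instance satisfies $\eta\le\delta$ and*
$$0\le\mathrm{gap}(\pi_2)\le\min\{\gamma,\delta+\eta\}.$$
*Conversely, for all $\gamma,\epsilon\in(0,1)$ and $\eta_0\in[0,\delta]$, every learner has worst-case expected gap at least $\min\{\gamma,\delta+\eta_0\}$ over instances with $\eta=\eta_0$. In particular,*
$$\mathfrak G_0(\gamma,\epsilon)=\min\Big\{\gamma,\ \frac{2\gamma\epsilon}{1-\gamma+\gamma\epsilon}\Big\}.$$

The upper bound combines the argument of [1] with the sharp simulation lemma of Lobel and Parr [5]. The lower bound holds even for a learner that knows $T^E$ and $\pi_E$.

After centering the reward, Theorem 1 of [1] gives the bound $\xi$ when $\eta=0$. The exact value in that case is $\xi/(1+\xi)$. Without feasibility, no learner satisfies the bound $\xi$ when $\xi<\gamma$.

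### 3.2 Performance Gap for Soft-Optimal Experts

We begin with a lemma that compares $\pi_1$ and $\pi_E$ along whole trajectories. Let $N$ be an independent random time with $\Pr[N=n]=(1-\gamma)\gamma^n$ for $n\ge0$. Let $\mathbb P^\pi$ be the law of $(s_0,a_0,\dots,s_N,a_N)$ when $\pi$ acts **in $M^L$**, so that $s_N\sim\rho_L^\pi$. Write
$$\mathbb P_1=\mathbb P^{\pi_1},\qquad\mathbb P_E=\mathbb P^{\pi_E},\qquad Z=\frac{d\mathbb P_1}{d\mathbb P_E}.$$
Define $\beta(\lambda)\in(0,1)$ as the unique solution of
$$\frac1\beta-\beta+2\log\frac1\beta=2\lambda.\tag{2}$$
It satisfies $\beta(\lambda)=1-\lambda/2+O(\lambda^2)$ as $\lambda\to0$, and $\beta(\lambda)\sim1/(2\lambda)$ as $\lambda\to\infty$.

**Lemma 1.** *Let $\tau>0$, and take expectations under $\mathbb P_E$.*

1. *We have $\pi_1(a|s)\le e^{2\lambda}\pi_E(a|s)$ for all $s,a$, and $\mathrm{KL}(\mathbb P_E\|\mathbb P_1)\le\lambda^2/2$.*
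2. *If $\lambda\le1/6$, then $\mathrm{Var}\,Z\le3\lambda^2$ and $\mathbb EZ^{1/(2\lambda)}\le2$.*
3. *If $p>1$ and $1-1/p<\beta(\lambda)$, then $\mathbb EZ^p\le C$, where $C$ depends only on $\lambda$ and $p$.*

The lemma is proved by a Bellman function argument. It avoids the factor $H$ that is lost when a per-state bound on the policies is summed over time.

**Theorem 2.** *Let $\tau>0$. Every instance satisfies*
$$|\mathrm{gap}(\pi_2)|\le\frac\lambda2+\delta+\eta\le\frac\lambda2+2\delta.$$
*Conversely, there is $\gamma_0(\tau)<1$ such that, whenever $\gamma\ge\gamma_0(\tau)$ and $\xi\le1$, some four-state instance with $\eta=0$ satisfies*
$$\mathrm{gap}(\pi)\ge\frac1{20}\tanh\frac\lambda8-\mathrm{TV}(\rho_L^\pi,\rho)\qquad\text{for every policy }\pi.$$

At fixed temperature, the worst-case gap of MCE IRL therefore has order $\min\{1,\epsilon H^2\}$.

The lower bound also affects the robust algorithm of [1] at its suggested opponent strength $\epsilon$. Whenever that algorithm achieves the match assumed in its analysis, its output has $\mathrm{TV}(\rho_L^\pi,\rho)\le\delta$. A better learner must be willing to move much further from the demonstrations.

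## 4 Robust MCE IRL via Occupancy Splitting

Throughout this section $\tau>0$. The proofs are in Appendix C.

### 4.1 Robust MCE IRL Formulation

For $\alpha\in(0,1)$, we introduce a player policy and an auxiliary policy, and solve
$$\max_{\pi^{\rm pl},\,\pi^{\rm aux}}\ \Phi(\pi^{\rm pl},\pi^{\rm aux}):=(1-\alpha)\tau\,\mathrm{Ent}(\pi^{\rm aux})-\mathrm{TV}\big(\alpha\rho_L^{\pi^{\rm pl}}+(1-\alpha)\rho_L^{\pi^{\rm aux}},\ \rho\big).\tag{3}$$

A soft-optimal expert values some behaviors for their reward and others for their entropy. A small change of dynamics can shift much of its probability between the two, and this causes the lower bound in Theorem 2. Problem (3) assigns the high-entropy behaviors to the auxiliary policy, which leaves the high-reward behaviors to the player.

### 4.2 Existence of Solution

State-action occupancy measures $\mu$ of $M^L$ form a polytope. On this polytope,
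$$\mathrm{Ent}=-\sum_{s,a}\mu(s,a)\log\frac{\mu(s,a)}{\sum_{a'}\mu(s,a')}$$
is continuous and concave. Hence (3) is a convex program in $2|\mathcal S||\mathcal A|$ variables, and it has a solution for every $\rho$.

> **Algorithm 1: Robust MCE IRL via Occupancy Splitting**
>
> **Input:** $M^L$ without its reward, $\rho$, $\tau$, and a weight $\alpha$.
>
> Solve (3) over pairs $(\mu^{\rm pl},\mu^{\rm aux})$ of state-action occupancy measures.
>
> **Output:** $\pi^{\rm pl}(a|s)\propto\mu^{\rm pl}(s,a)$, chosen arbitrarily at unvisited states.

### 4.3 Performance Gap of Robust MCE IRL

The following bounds need no feasibility or coverage assumption, and they do not depend on $|\mathcal S|$ or $|\mathcal A|$.

**Theorem 3.** *Let $\xi<1$, and let $\pi^{\rm pl}$ be the output of Algorithm 1.*

1. *If $\lambda\le1/6$, then for every $\alpha\in(0,1)$,*
$$\mathrm{gap}(\pi^{\rm pl})\le\Big(2+\frac\lambda2\Big)\frac\xi\alpha+\frac{3\lambda\xi}{1-\alpha}+6\alpha^{1/(3\lambda)}.$$
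*The choice $\alpha=\xi^{6\lambda}$ gives*
$$\mathrm{gap}(\pi^{\rm pl})\le\Big(2+\frac\lambda2+\frac3{\log(1/\xi)}\Big)\,\xi^{1-6\lambda}.$$
2. *For every $\lambda>0$ and $0<\beta'<\beta(\lambda)$, the choice $\alpha=\xi^{1-\beta'}$ gives $\mathrm{gap}(\pi^{\rm pl})\le C\xi^{\beta'}$, where $C$ depends only on $\lambda$ and $\beta'$.*

The proof splits the law $\mathbb P_E$ into two policies. One follows $\pi_1$ until a likelihood ratio becomes large, and the other is nearly soft-optimal.

The fixed choice $\alpha=1/2$ needs no knowledge of $\epsilon$, and its gap is at most $(4+o(1))\xi$ as $\epsilon\to0$. If Algorithm 1 receives an estimate $\hat\rho$ instead of $\rho$, each bound increases by at most $2\,\mathrm{TV}(\hat\rho,\rho)/\alpha$. For the empirical measure of $n$ independent samples, this term has expectation at most $\alpha^{-1}\sqrt{|\mathcal S|/n}$.

Two constructive examples show that the constant $2$ and the exponent $\beta(\lambda)$ are optimal.

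**Theorem 4.** *Fix $\tau>0$ and let $\gamma\to1$, with $\epsilon$ depending on $\gamma$.*

1. *If $\lambda\log H\to0$, then $\mathfrak G_\tau(\gamma,\epsilon)=(2+o(1))\,\epsilon H$.*
2. *If $\lambda>0$ is fixed, then $\mathfrak G_\tau(\gamma,\epsilon)=H^{-\beta(\lambda)+o(1)}$.*

*Algorithm 1 attains both rates.*

In the first regime, Algorithm 1 improves on MCE IRL by a factor of order $H$, and soft-optimal experts are asymptotically no harder than optimal ones. In the second, its worst-case gap tends to zero while that of MCE IRL stays bounded away from zero.

## 5 Related Work

The closest work is [1], from which we take the model and the benchmark. Its robust algorithm also matches the expert with two policies and returns one of them. There, the policies are mixed at every step, the second is an adversary, and the entropy is that of the player. In (3), whole trajectories are mixed, the two policies cooperate, and the entropy is that of the discarded policy. Other imitation methods for mismatched dynamics appear in [6, 7].

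Schlaginhaufen and Kamgarpour [8] bound the regularized suboptimality of transferred rewards under a coverage assumption. In [9], they prove fast statistical rates for regularized IRL through trajectory-level divergences. Villin et al. [10] let the learner choose the dynamics in which the expert demonstrates. We instead bound the unregularized return, given one state occupancy measure from unknown dynamics.

Several of our tools have precedents. The projection $\pi_2$ is a form of apprenticeship learning [3, 4]. Dualizing the total variation term of (3) gives a worst-case return relative to the expert, plus the MCE IRL dual loss. This parallels relative pessimism in offline RL [11] and in preference learning [12]. Lemma 1 is a reverse Hölder inequality of the kind known for exponentials of BMO martingales [13], and Bellman functions are an established way to find sharp constants in such inequalities [14]. To our knowledge, formulation (3), its guarantees, and the minimax characterizations above are new.

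## 6 Conclusions

We removed the feasibility assumption from the performance bounds of [1] and compared the resulting guarantees with those of the best possible learner. Occupancy matching is exactly minimax for optimal experts. For soft-optimal experts it loses a factor of the horizon, which occupancy splitting recovers.

The soft-optimal minimax results are asymptotic, and we do not determine the precise gap when $\lambda\to\infty$. The lower bounds against all learners allow the number of states or actions to grow. Algorithm 1 needs the temperature relative to the reward range, and we have not evaluated it empirically.

## References

[1] L. Viano, Y.-T. Huang, P. Kamalaruban, A. Weller, V. Cevher. Robust inverse reinforcement learning under transition dynamics mismatch. NeurIPS, 2021. arXiv:2007.01174.

[2] B. Ziebart. *Modeling Purposeful Adaptive Behavior with the Principle of Maximum Causal Entropy*. PhD thesis, Carnegie Mellon University, 2010.

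[3] P. Abbeel, A. Ng. Apprenticeship learning via inverse reinforcement learning. ICML, 2004.

[4] U. Syed, R. Schapire. A game-theoretic approach to apprenticeship learning. NeurIPS, 2007.

[5] S. Lobel, R. Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

[6] T. Gangwani, J. Peng. State-only imitation with transition dynamics mismatch. arXiv:2002.11879, 2020.

[7] T. Gangwani, Y. Zhou, J. Peng. Imitation learning from observations under transition model disparity. arXiv:2204.11446, 2022.

[8] A. Schlaginhaufen, M. Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. NeurIPS, 2024.

[9] A. Schlaginhaufen, M. Kamgarpour. Fast rates for inverse reinforcement learning. arXiv:2605.14599, 2026.

[10] V. Villin, T. Freihaut, A. Schlaginhaufen, C. Dimitrakakis, M. Kamgarpour, G. Ramponi. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.

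[11] C.-A. Cheng, T. Xie, N. Jiang, A. Agarwal. Adversarially trained actor critic for offline reinforcement learning. ICML, 2022.

[12] Z. Liu, M. Lu, S. Zhang, B. Liu, H. Guo, Y. Yang, J. Blanchet, Z. Wang. Provably mitigating overoptimization in RLHF: your SFT loss is implicitly an adversarial regularizer. arXiv:2405.16436, 2024.

[13] N. Kazamaki. *Continuous Exponential Martingales and BMO*. Springer, 1994.

[14] L. Slavin, V. Vasyunin. Sharp results in the integral-form John–Nirenberg inequality. *Trans. Amer. Math. Soc.* 363, 2011.

[15] E. Altman. *Constrained Markov Decision Processes*. Chapman & Hall/CRC, 1999.

[16] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

## Appendix A: Further Details of Section 2

We use three known facts.

**Fact 1** ([5, Theorem 1]). *For every stationary $\pi$ and every $r:\mathcal S\to[0,1]$, we have $|J_L^\pi-J_E^\pi|\le\delta$. Equivalently, $\mathrm{TV}(\rho_L^\pi,\rho_E^\pi)\le\delta$.*

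Taking $\pi=\pi_E$ shows that $\eta\le\delta$ at every temperature.

**Fact 2.** *For every history-dependent policy, there is a stationary policy with the same state-action occupancy measure and at least the same entropy.*

The stationary policy is the conditional law of $a_N$ given $s_N$ [15, Chapter 3]. Its entropy is the conditional entropy of $a_N$ given $s_N$, which is at least that of $a_N$ given $h_N$.

**Fact 3** (cf. [16, Lemma 26]). *Let $\tau>0$ and $F=\langle P_0,V_L\rangle/H+\tau\log|\mathcal A|$, where $V_L$ solves (1) for $T^L$. Every history-dependent policy satisfies*
$$F-J_L^\pi-\tau\,\mathrm{Ent}(\pi)=\frac\tau H\,\mathrm{KL}(\mathbb P^\pi\|\mathbb P_1).$$

*Proof.* The divergence equals $\sum_t\gamma^t\,\mathbb E^\pi\log[\pi(a_t|h_t)/\pi_1(a_t|s_t)]$. Substitute $\tau\log\pi_1=r+\gamma T^LV_L-V_L-\tau\log|\mathcal A|$. The terms in $V_L$ telescope. ∎

## Appendix B: Further Details of Section 3

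In all constructions, $\bot$ and $\top$ denote absorbing states with rewards $0$ and $1$. Transitions do not depend on the action unless we say so.

### B.1 Proof of Theorem 1

**Upper bound.** Fact 1 and the optimality of $\pi_E$ give
$$J_L^{\pi_1}\le J_E^{\pi_1}+\delta\le\langle r,\rho\rangle+\delta\le J_L^{\pi_2}+\delta+\eta.$$
The gap is nonnegative because $\pi_1$ is optimal. It is at most $\gamma$ because all policies collect the same expected reward at time $0$.

**Lower bound.** Take actions $0,\dots,K$, an initial state $s_0$, states $c_0,\dots,c_K$, absorbing states $u_0,\dots,u_K$, and $\top$.

In $M^L$, action $j$ at $s_0$, and every action at $c_j$, leads to $c_j$ with probability $1-\epsilon$ and to $u_j$ with probability $\epsilon$. Choosing $j$ at $s_0$ thus gives occupancy $\gamma-\delta$ to $c_j$ and $\delta$ to $u_j$.

In $M^E$, only the transitions of probability $\epsilon$ change. For $j\ge1$, they lead to $u_0$. For $j=0$, a fraction $\eta_0/\delta$ of their mass goes to $\top$ and the rest goes to $u_0$.

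Instance $i\in\{1,\dots,K\}$ has rewards
$$r(\top)=r(u_i)=1,\qquad r(c_i)=\min\{1,\eta_0/(\gamma-\delta)\},$$
and zero elsewhere. In $M^E$, action $0$ earns $\eta_0$, action $i$ earns $\min\{\gamma-\delta,\eta_0\}$, and the others earn $0$. We let the expert choose action $0$ in every instance, so $\rho$ does not depend on $i$.

The learner cannot reach $\top$, and action $0$ achieves total variation $\eta_0$ from $\rho$. Hence $\eta=\eta_0$.

In $M^L$, action $i$ earns $\min\{\gamma,\delta+\eta_0\}$ and the others earn $0$. Any learner chooses some $i\ge1$ with probability at most $1/K$. Its expected gap in that instance is at least $(1-1/K)\min\{\gamma,\delta+\eta_0\}$. Let $K\to\infty$. ∎

### B.2 Proof of Lemma 1

Let $(V_L,Q_L)$ and $(V_E,Q_E)$ solve (1) for the two dynamics. Set
$$X=\frac{V_L-V_E}\tau,\qquad Y=\frac{Q_L-Q_E}\tau,\qquad U=\frac{\gamma H}\tau(T^L-T^E)V_E.$$
Since $0\le V_E\le H$, we have $|U|\le\lambda$. Equation (1) gives
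$$\frac{\pi_1(a|s)}{\pi_E(a|s)}=e^{Y(s,a)-X(s)},\qquad\sum_a\pi_E(a|s)e^{Y(s,a)}=e^{X(s)},\tag{4}$$
and
$$Y=(1-\gamma)U+\gamma T^LX.\tag{5}$$
Thus $\|X\|_\infty\le\|Y\|_\infty\le(1-\gamma)\lambda+\gamma\|X\|_\infty$. It follows that $|X|,|Y|\le\lambda$ and $\pi_1\le e^{2\lambda}\pi_E$.

Below, expectations refer to $\pi_E$ acting in $M^L$, with $N$ independent. Write $X_t=X(s_t)$, $Y_t=Y(s_t,a_t)$, $U_t=U(s_t,a_t)$, and
$$Z_t=\prod_{k<t}e^{Y_k-X_k},\qquad\text{so that}\quad Z=Z_{N+1}.$$

**The divergence.** By (5) and telescoping,
$$\mathrm{KL}(\mathbb P_E\|\mathbb P_1)=\sum_t\gamma^t\,\mathbb E[X_t-Y_t]=\mathbb E[X_0-U_N].$$
Condition on $s_0$. By (4), (5) and convexity,
$$\mathbb Ee^{X_t}=\mathbb Ee^{Y_t}\le(1-\gamma)\mathbb Ee^{U_t}+\gamma\,\mathbb Ee^{X_{t+1}}.$$
Iterating gives $e^{X_0}\le\mathbb E[e^{U_N}|s_0]$. Since $|U_N|\le\lambda$, Hoeffding's lemma yields $X_0\le\mathbb E[U_N|s_0]+\lambda^2/2$. This proves part 1.

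**A moment criterion.** Let $p>1$. Suppose that $f:[-\lambda,\lambda]\to(0,\infty)$ is $C^2$ and satisfies
$$f''\le0,\qquad f''+(2p-1)f'+p(p-1)f\le0.\tag{6}$$
We claim that
$$\mathbb EZ^p\le\frac{\max f}{\min f}.\tag{7}$$

The second condition in (6) says that $y\mapsto y^pf(\log y)$ is concave. By (4) and Jensen's inequality,
$$\sum_a\pi_E(a|s)\,e^{p(Y(s,a)-X(s))}f(Y(s,a))\le f(X(s)).$$
The first condition and (5) give $f(Y)\ge(1-\gamma)\min f+\gamma T^L(f\circ X)$. Therefore $G_t=\mathbb E[Z_t^pf(X_t)]\ge0$ satisfies
$$G_t\ge\mathbb E[Z_{t+1}^pf(Y_t)]\ge(1-\gamma)(\min f)\,\mathbb EZ_{t+1}^p+\gamma G_{t+1}.$$
Iterating from $G_0\le\max f$ proves (7).

**Part 2.** For $p=2$, take $f(x)=1-2x^2$. The second expression in (6) is $-2-12x-4x^2$, which is nonpositive for $|x|\le1/6$. Hence $\mathbb EZ^2\le(1-2\lambda^2)^{-1}\le1+3\lambda^2$.

For $p=1/(2\lambda)$, take $f(x)=3\lambda-x\in[2\lambda,4\lambda]$. The second expression in (6) is at most $-(2p-1)+2(p-1)<0$. Hence $\mathbb EZ^p\le2$.

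**Part 3.** Define
$$f_0(x)=\begin{cases}p^2e^{-(p-1)x}-(p-1)^2e^{-px},&x\le0,\\[2pt]2p-1-p(p-1)x,&x\ge0.\end{cases}$$
The two pieces agree to second order at $0$.

For $x\le0$, we have $f_0''=p^2(p-1)^2(e^{-(p-1)x}-e^{-px})\le0$, and the second expression in (6) vanishes. For $x\ge0$, we have $f_0''=0$, and that expression equals $-p^2(p-1)^2x\le0$. So $f_0$ satisfies (6) on $\mathbb R$.

The function $f_0$ is positive on
$$\Big(-2\log\frac p{p-1},\ \ \frac1p+\frac1{p-1}\Big).$$
With $\beta'=1-1/p$, this interval has length $1/\beta'-\beta'+2\log(1/\beta')$. By (2), the length exceeds $2\lambda$ when $\beta'<\beta(\lambda)$. A translate of $f_0$ is then positive on $[-\lambda,\lambda]$, and (7) applies. ∎

### B.3 Proof of Theorem 2

**Upper bound.** Pinsker's inequality and Lemma 1 give $|J_L^{\pi_1}-J_L^{\pi_E}|\le\lambda/2$. We also have $|J_L^{\pi_E}-\langle r,\rho\rangle|\le\delta$ and $|\langle r,\rho\rangle-J_L^{\pi_2}|\le\eta$. Add the three bounds.

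**A state with high reward and low entropy.** Fix a rational $q\in(0,1)$ with
$$b:=\tau\log(1/q)\in[1/8,1/4].$$
Take $|\mathcal A|$ even, with $q|\mathcal A|$ an integer. A *ledge* is a state $g$ at which $q|\mathcal A|$ safe actions remain at $g$ and all other actions lead to $\bot$. Its soft value solves
$$V(g)=r(g)+\varphi(\gamma V(g)),\qquad\varphi(t)=\tau\log(qe^{t/\tau}+1-q).$$
The soft-optimal probability of a safe action is $\varphi'(\gamma V(g))$. The function $\varphi$ is increasing and convex, with
$$0\le\varphi(t)-(t-b)\le\frac\tau qe^{-t/\tau},\qquad0\le1-\varphi'(t)\le\frac1qe^{-t/\tau}.$$
If $r(g)\ge1/2$, then $V(g)\ge H(r(g)-b)\ge H/4$. Consequently,
$$V(g)=H(r(g)-b)+e^{-\Omega(H)},\qquad\Pr[\text{safe action}]=1-e^{-\Omega(H)}.\tag{8}$$

**Lower bound.** Use an initial state $s_0$ of reward $0$, a ledge $g$ of reward $1$, an absorbing state $x$, and $\bot$. At $s_0$, half of the actions lead to $g$ and half lead to $x$.

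In $M^E$ only, a safe action at $g$ fails with probability $\epsilon$ and leads to $\bot$. The learner can reproduce any probability of remaining at $g$, so $\eta=0$. All asymptotic statements below are uniform over $\xi\le1$.

We have $V_E(g)=1+\varphi(\gamma(1-\epsilon)V_E(g))$, so
$$V_E(g)\ge\frac{(1-b)H}{1+\xi}\ge\frac{3H}8.$$
Set $r(x)=V_E(g)/H$. The expert then enters $g$ with probability exactly $1/2$.

Let $D=V_L(g)-V_E(g)$. The mean value theorem gives $D=\bar p\gamma(D+\epsilon V_E(g))$ for some $\bar p=1-e^{-\Omega(H)}$. Hence
$$D=\frac{\bar p\gamma\epsilon V_E(g)}{1-\gamma\bar p}\ge\Big(\frac38-o(1)\Big)\tau\lambda.$$
For large $H$, the policy $\pi_1$ therefore enters $g$ with probability
$$\frac12+\frac12\tanh\frac{\gamma D}{2\tau}\ge\frac12+\frac12\tanh\frac\lambda8.$$

Let $j_L$ and $j_E$ be the normalized returns from $g$ of $\pi_1$ in $M^L$ and of $\pi_E$ in $M^E$. Since $D\ge0$, the probability of remaining at $g$ is larger in the first case, so $j_L\ge j_E$. By (8), $j_L=1-o(1)$ and $r(x)\le V_L(g)/H\le7/8+o(1)$. For large $H$,
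$$J_L^{\pi_1}-\langle r,\rho\rangle\ge\frac\gamma2\tanh\Big(\frac\lambda8\Big)\big(j_L-r(x)\big)\ge\frac1{20}\tanh\frac\lambda8.$$
Finally, $J_L^\pi\le\langle r,\rho\rangle+\mathrm{TV}(\rho_L^\pi,\rho)$ for every $\pi$. ∎

## Appendix C: Further Details of Section 4

### C.1 Proof of Theorem 3

**Step 1: comparison with any pair of policies.** For a pair $(\pi,\pi')$, let $\bar\rho=\alpha\rho_L^\pi+(1-\alpha)\rho_L^{\pi'}$. Put $C_0=\langle r,\rho\rangle-(1-\alpha)F$. Fact 3 and $\tau/H=\xi/\lambda$ give the identity
$$\alpha J_L^\pi=C_0+\Phi(\pi,\pi')+(1-\alpha)\frac\xi\lambda\mathrm{KL}(\mathbb P^{\pi'}\|\mathbb P_1)+\big[\mathrm{TV}(\bar\rho,\rho)+\langle r,\bar\rho-\rho\rangle\big].$$
The bracket lies in $[0,2\,\mathrm{TV}(\bar\rho,\rho)]$. Applied to a maximizer of (3), the identity shows that $\alpha J_L^{\pi^{\rm pl}}\ge C_0+\max\Phi$.

By Fact 2, history-dependent pairs cannot exceed $\max\Phi$. Every such pair therefore satisfies
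$$\alpha\big(J_L^\pi-J_L^{\pi^{\rm pl}}\big)\le2\,\mathrm{TV}(\bar\rho,\rho)+(1-\alpha)\frac\xi\lambda\mathrm{KL}(\mathbb P^{\pi'}\|\mathbb P_1).\tag{9}$$
This step holds with any probability vector $\hat\rho$ in place of $\rho$, which justifies the remark on estimation after Theorem 3.

**Step 2: splitting the expert's policy.** Use the notation of Appendix B.2, with expectations under $\mathbb P_E$. Let
$$\sigma=\inf\{t\ge0:Z_t>e^{-2\lambda}/\alpha\},\qquad\bar Z=Z_{\sigma\wedge(N+1)}.$$
Since $Z_0=1$ and $Z_{t+1}\le e^{2\lambda}Z_t$, we have $Z_{t\wedge\sigma}\le1/\alpha$ for all $t$. The process $(Z_t)$ is a martingale independent of $N$. Optional stopping, conditionally on $N$, gives $\mathbb E\bar Z=1$ and $\mathbb E\bar Z^p\le\mathbb EZ^p$ for $p\ge1$.

Define policies $\pi^+$ and $\pi^-$ that follow $\pi_E$ at times $t\ge\sigma$. For $t<\sigma$, set
$$\pi^+(a|h_t)=\pi_1(a|s_t),\qquad\pi^-(a|h_t)=\frac{\pi_E(a|s_t)-\alpha Z_t\,\pi_1(a|s_t)}{1-\alpha Z_t}.$$
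The second expression is a probability distribution, because $\alpha Z_t\le e^{-2\lambda}<1$ and $\pi_1\le e^{2\lambda}\pi_E$.

For $t<\sigma$, we have $\pi^-(a_t|h_t)/\pi_E(a_t|s_t)=(1-\alpha Z_{t+1})/(1-\alpha Z_t)$. The laws $\mathbb P_\pm$ of $\pi^\pm$ thus have densities
$$\frac{d\mathbb P_+}{d\mathbb P_E}=\bar Z,\qquad\frac{d\mathbb P_-}{d\mathbb P_E}=\frac{1-\alpha\bar Z}{1-\alpha}.$$
It follows that $\alpha\mathbb P_++(1-\alpha)\mathbb P_-=\mathbb P_E$. The pair $(\pi^+,\pi^-)$ therefore has $\bar\rho=\rho_L^{\pi_E}$, and Fact 1 gives $\mathrm{TV}(\bar\rho,\rho)\le\delta\le\xi$.

**Step 3: the return of $\pi^+$.** The laws $\mathbb P_+$ and $\mathbb P_1$ agree on $\{\sigma>N\}$. For every $p>1$,
$$J_L^{\pi_1}-J_L^{\pi^+}\le\mathbb P_+(\sigma\le N)=\mathbb E\big[\bar Z\,\mathbf 1\{\sigma\le N\}\big]\le(e^{2\lambda}\alpha)^{p-1}\,\mathbb EZ^p.\tag{10}$$

**Step 4: the divergence of $\pi^-$.** Because $\mathbb P_E$ is the mixture of $\mathbb P_+$ and $\mathbb P_-$,
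$$\alpha\mathrm{KL}(\mathbb P_+\|\mathbb P_1)+(1-\alpha)\mathrm{KL}(\mathbb P_-\|\mathbb P_1)=\mathrm{KL}(\mathbb P_E\|\mathbb P_1)+I,$$
where $I=\alpha\mathrm{KL}(\mathbb P_+\|\mathbb P_E)+(1-\alpha)\mathrm{KL}(\mathbb P_-\|\mathbb P_E)$. By Lemma 1,
$$(1-\alpha)\mathrm{KL}(\mathbb P_-\|\mathbb P_1)\le\lambda^2/2+I.$$
Bounding each divergence in $I$ by the $\chi^2$-divergence gives
$$I\le\Big(\alpha+\frac{\alpha^2}{1-\alpha}\Big)\mathrm{Var}\,\bar Z=\frac\alpha{1-\alpha}\mathrm{Var}\,\bar Z\le\min\Big\{1,\ \frac\alpha{1-\alpha}\mathrm{Var}\,Z\Big\}.$$
The bound by $1$ uses $0\le\bar Z\le1/\alpha$ and $\mathbb E\bar Z=1$. Combining these estimates with (9) and (10), we obtain
$$\mathrm{gap}(\pi^{\rm pl})\le\frac\xi\alpha\Big(2+\frac\lambda2+\frac I\lambda\Big)+(e^{2\lambda}\alpha)^{p-1}\,\mathbb EZ^p.\tag{11}$$

**Step 5: choice of parameters.** For part 1, take $p=1/(2\lambda)$, so that $p-1\ge1/(3\lambda)$. Lemma 1 gives $I\le3\lambda^2\alpha/(1-\alpha)$. It also bounds the last term of (11) by $2e\,\alpha^{p-1}\le6\alpha^{1/(3\lambda)}$. This proves the first inequality.

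Now put $\Lambda=\log(1/\xi)$ and $\alpha=e^{-6\lambda\Lambda}$. Then
$$\frac{3\lambda\alpha}{1-\alpha}\le\frac1{2\Lambda},\qquad6\alpha^{1/(3\lambda)}=6\xi^2\le\frac\xi\alpha\cdot\frac6{e\Lambda}.$$
Since $1/2+6/e<3$, the second inequality follows.

For part 2, take $p=1/(1-\beta')$. Then $\xi/\alpha=\alpha^{p-1}=\xi^{\beta'}$. Use $I\le1$ and part 3 of Lemma 1 in (11). ∎

### C.2 Proof of Theorem 4, Part 1

Since $\xi=\tau\lambda/H$, the hypothesis implies $\lambda\to0$, $\xi\to0$ and $\lambda\log(1/\xi)\to0$. The upper bound follows from part 1 of Theorem 3.

For the lower bound, take $K\ge2$ actions, states $c,d,d'$, and absorbing states $u_j,u_j'$ for $1\le j\le K$. Action $j$ leads from $d$ to $u_j$ and from $d'$ to $u_j'$. The initial state is $d'$ with probability $\psi$ and $c$ otherwise.

The state $c$ remains in place with probability $1-\epsilon$. Otherwise it moves to $d$ in $M^L$, and to $u_i'$ in the expert MDP of instance $i$. Instance $i$ has reward $1$ at $u_i$ and at every $u_j'$ with $j\ne i$, and reward $0$ elsewhere.

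Let $\zeta=e^{-\gamma H/\tau}$. At $d'$, both soft-optimal policies choose each $j\ne i$ with probability $1/(K-1+\zeta)$. At $d$, they choose $i$ with probability $1/(1+(K-1)\zeta)$. Define $\psi\in(0,1)$ by
$$\psi\gamma\,\frac{1-\zeta}{K-1+\zeta}=(1-\psi)\delta.\tag{12}$$
The flow from $c$ then compensates exactly for the expert's avoidance of $u_i'$. All states $u'_j$ have equal expert occupancy, and the expert never visits $d$ or any $u_j$. Thus $\rho$ does not depend on $i$.

In $M^L$, every policy puts total occupancy $\gamma(1-\psi)\delta$ on the states $u_j$ and $\gamma\psi$ on the states $u_j'$. Its gap, averaged over $i$, is therefore
$$\gamma(1-\psi)\delta\Big[\frac1{1+(K-1)\zeta}-\frac1K\Big]+\gamma\psi\Big[\frac{K-1}{K-1+\zeta}-\frac{K-1}K\Big].$$
By (12), this equals
$$(1-\psi)\,\delta\,\Big(1-\frac1K\Big)\Big(1+\frac{\gamma(1-\zeta)}{1+(K-1)\zeta}\Big).$$
For fixed $K$, we have $\zeta\to0$, $\psi\to0$ and $\delta\sim\epsilon H$. Hence $\liminf\mathfrak G_\tau/(\epsilon H)\ge2(1-1/K)$. Let $K\to\infty$. ∎

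### C.3 Proof of Theorem 4, Part 2

Here $\xi=\tau\lambda/H$, so the upper bound follows from part 2 of Theorem 3. For the lower bound, we build a decision that $\pi_1$ faces much more often than the expert does, and then hide the expert's answer.

**Construction.** Write $\beta=\beta(\lambda)$. Fix $\kappa\in(0,1)$ small enough that
$$\nu:=\frac1{1/\beta-\beta}\log\frac{1-\kappa\beta^2}{1-\kappa}\in(0,1).$$
Set
$$a_E=(1-\nu)(1-\kappa),\qquad a_L=(1-\nu)(1-\kappa\beta^2).$$
Let $m$ be the least integer with $a_E^m\le1/(H\log H)$, so that $m=O(\log H)$. Take $q$, $b$ and $\mathcal A$ from Appendix B.3, and put $v=1-b\in[3/4,7/8]$. Implicit constants may depend on $\tau$, $\lambda$ and $\kappa$.

The states are $\ell_0,\dots,\ell_m$, two exits $x,y$, two ledges $g_1,g_2$, a state $c$, and $\bot,\top$. The initial distribution is uniform on $\{\ell_0,c\}$. In instance $i\in\{1,2\}$, the transitions are as follows.

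- At $\ell_j$ with $j<m$, half of the actions *exit* to $x$. The others *continue*, leading to $y$ with probability $\nu$ and to $\ell_{j+1}$ otherwise.
- At $\ell_m$, half of the actions lead to $g_1$ and half lead to $g_2$.
- The states $x$ and $y$ remain in place with probability $1-\epsilon$. Otherwise, $x\to\bot$ and $y\to\top$ in $M^L$, while $x\to\top$ and $y\to\bot$ in $M^E$.
- The state $c$ is absorbing in $M^L$. In $M^E$, it moves to $g_{3-i}$ with a probability $\epsilon'\in[0,\epsilon]$ chosen below, and otherwise remains in place.

The two instances share $T^L$, and both satisfy $d_{\rm dyn}\le2\epsilon$. Set
$$r(\ell_j)=r(c)=v,\qquad r(g_i)=1,\qquad r(g_{3-i})=1/2.$$

To specify $r(x)$ and $r(y)$, write $W=(V-vH)/\tau$ in each environment, and define
$$W_E^*=\log\frac1{2\kappa},\qquad B=W_E^*+\frac{\log(2(1-\kappa))}\nu.$$
We have $V_E(x)=H((1-\delta)r(x)+\delta)$ and $V_E(y)=H(1-\delta)r(y)$. Choose the two rewards so that $W_E(x)=0$ and $W_E(y)=B$. Both rewards equal $v+O(1/H)$, so they lie in $[0,1]$ for large $H$. With $\lambda'=\delta H/\tau=\lambda+O(1/H)$, it follows that
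$$W_L(x)=-\lambda',\qquad W_L(y)=B+\lambda'.$$

**The probability of reaching $\ell_m$.** By (8), $W(\ell_m)=O(1)$ in both environments. For $j<m$, equation (1) reads
$$W(\ell_j)=\log\Big(\tfrac12e^{\gamma W(x)}+\tfrac12e^{\gamma\nu W(y)+\gamma(1-\nu)W(\ell_{j+1})}\Big).\tag{13}$$
The right side is a $(1-\nu)$-contraction in $W(\ell_{j+1})$. The two summands, divided by $e^{W(\ell_j)}$, are the probabilities of exiting and continuing.

First replace $\gamma$ by $1$ and $\lambda'$ by $\lambda$ in (13). In $M^E$, the fixed point is $W_E^*$, because
$$\tfrac12e^{-W_E^*}=\kappa,\qquad\tfrac12e^{\nu(B-W_E^*)}=1-\kappa.$$
In $M^L$, the fixed point is $W_L^*=W_E^*-\lambda+2\log(1/\beta)$. Indeed, (2) gives
$$\tfrac12e^{-\lambda-W_L^*}=\kappa\beta^2,\qquad\tfrac12e^{\nu(B+\lambda-W_L^*)}=(1-\kappa)e^{\nu(1/\beta-\beta)}=1-\kappa\beta^2.$$

The actual map (13) moves each of these points by $O(1/H)$. By contraction,
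$$|W(\ell_j)-W^*|=O\big((1-\nu)^{m-j}+1/H\big)$$
in each environment. The log-probability of continuing at $\ell_j$ differs from $\log(1-\kappa)$ in $M^E$, and from $\log(1-\kappa\beta^2)$ in $M^L$, by an error of the same order. These errors sum to $O(1)$.

The expert therefore reaches $\ell_m$ with probability $\Theta(a_E^m)=o(1/H)$. The policy $\pi_1$ reaches it in $M^L$ with probability
$$\Theta(a_L^m)=\Theta\big((H\log H)^{-\beta_\kappa}\big),\qquad\beta_\kappa:=\frac{\log a_L}{\log a_E}<1.$$

**The instances are indistinguishable.** The expert's policy does not depend on $\epsilon'$, since no other state leads to $c$ and all actions at $c$ are equivalent. In particular, $\rho(g_i)=o(1/H)$ does not depend on $\epsilon'$.

For $\epsilon'=0$, we have $\rho(g_{3-i})\le\rho(g_i)$, because the expert enters the worse ledge less often and leaves it sooner. For $\epsilon'=\epsilon$, the flow from $c$ and (8) give
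$$\rho(g_{3-i})\ge(1/2-o(1))\,\delta=\Theta(1/H).$$
By continuity, for large $H$ some $\epsilon'\in[0,\epsilon]$ makes $\rho(g_1)=\rho(g_2)$. The expert's state processes in the two instances differ only by the exchange of $g_1$ and $g_2$. With this $\epsilon'$, they have the same $\rho$.

**The gap.** The average of the two reward functions is at most $v+O(1/H)$ outside $\top$. In particular, it equals $3/4\le v$ on the ledges. Every policy gives $\top$ occupancy at most $\delta=O(1/H)$. Hence any learner's return, averaged over the two instances, is at most $v+O(1/H)$.

In instance $i$, we have $r\ge v-O(1/H)$ outside $\{\bot,g_{3-i}\}$. By (8), $\pi_1$ gives those two states total occupancy at most $\delta+e^{-\Omega(H)}$. Since $\gamma^m\to1$, it gives occupancy $\Theta(a_L^m)$ to $g_i$, whose reward is $v+b$. Therefore
$$\mathfrak G_\tau(\gamma,\epsilon)\ge\Omega(a_L^m)-O(1/H)=\Omega\big((H\log H)^{-\beta_\kappa}\big).$$

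Finally, as $\kappa\to0$,
$$\frac\nu\kappa\to\frac{1-\beta^2}{1/\beta-\beta}=\beta,\qquad\text{and so}\qquad\beta_\kappa\to\frac{\beta+\beta^2}{\beta+1}=\beta.$$
Since $\kappa$ can be arbitrarily small, $\mathfrak G_\tau(\gamma,\epsilon)\ge H^{-\beta(\lambda)-o(1)}$. ∎
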